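\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tw}{\widetilde w}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Ran}{Ran}
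\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf A Geometric Control Condition for Stochastic First-Order Multi-Dimensional Hyperbolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weak solutions of stochastic symmetric hyperbolic systems with a boundary control and a distributed control. The latter acts on the diffusion and, through a matrix $B_3$, on the drift. Li, L\"u, Wang and Yang proved exact controllability when a single function of $x$ decreases along all rays. We replace this hypothesis by a weaker geometric condition, in which a ray may change its characteristic family where $B_3$ couples the families. Additional regularity, including a deterministic and time-independent $B_3$, is needed only in the region where rays are used. The condition gives exact controllability up to a finite-dimensional space. This space is trivial if no eigenvalue of $B_3$ is constant on a set of positive measure, or if the coefficients are independent of one space variable. For smooth systems of constant multiplicity in domains strictly convex for the rays, and under structural hypotheses on the eigenvalues and the coupling, we show in these cases that the minimal control time is the escape time of the broken rays. We compute it for the subcritical and supercritical shallow-water equations in a disc and, for generic $B_3$, for the Maxwell system without divergence constraints.
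\end{abstract}

\section{Introduction and main results}\label{S1}

Sound, light and long water waves are all described by first-order symmetric hyperbolic systems. In one space dimension the boundary controllability of such systems has a detailed theory (see \cite{Ru,HO}). In higher dimensions the model result is that of Bardos, Lebeau and Rauch \cite{BLR} for the wave equation: every ray has to meet the control region.

For stochastic hyperbolic equations, controllability is usually derived from Carleman estimates (see \cite{Lu14,LZ21}), and the problem of reaching a condition on rays was raised in \cite{Lu13}. For multi-dimensional systems, Li, L\"u, Wang and Yang \cite{LLWY} assume that all waves travel downstream. This covers supersonic flows and excludes subsonic flows and the Maxwell system. Which rays really have to leave the domain, and how long does control take? We show that the answer depends on the way the diffusion control enters the drift.

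We begin with the notation. Let $W$ be a one-dimensional Brownian motion on $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\{\cF_t\}_{t\ge0}$. The subscript $\F$ marks spaces of progressively measurable processes. Let $G\subset\R^n$ be a bounded domain with $C^2$ boundary $\Gamma$ and outward normal $\nu$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm on $G$ or $\R^n$, and add a subscript for $L^2(\Gamma)$. The letter $K$ denotes a constant.

All coefficients are extended to $x\in\R^n$ and $t\ge0$. The real symmetric $N\times N$ matrices $A_i(x)$ are $C^1$ and bounded together with their derivatives. The real matrices $B_1,B_2,B_3$ depend on $(t,x,\omega)$ and are bounded and progressively measurable. Put
\[
A(x,\xi)=\sum_{i=1}^n\xi_iA_i(x),\qquad A_\nu=A(x,\nu(x)),\qquad \cL z=\sum_{i=1}^n(A_iz)_{x_i},
\]
and let $\Pi_-(x)$ be the projection onto the negative spectral subspace of $A_\nu$. The control system is
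\begin{equation}\label{sys}
\begin{cases}
dy+\sum_{i=1}^nA_iy_{x_i}\,dt=(B_1y+B_3v)\,dt+(B_2y+v)\,dW(t)&\text{in }(0,T)\times G,\\
\Pi_-|A_\nu|^{1/2}y=u&\text{on }(0,T)\times\Gamma,\\
y(0)=y_0&\text{in }G,
\end{cases}
\end{equation}
with controls $u=\Pi_-u\in L^2_\F(0,T;L^2(\Gamma))$ and $v\in L^2_\F(0,T;L^2(G))$.

\begin{definition}\label{defsol}
A \emph{weak solution} of \eqref{sys} is a process $y\in L^2_\F(0,T;L^2(G))$, continuous in $H^1(G)'$, for which there is $b\in L^2_\F(0,T;L^2(\Gamma))$ with $\Pi_-b=u$ and
\begin{equation}\label{weak}
\begin{aligned}
(y(t),\phi)=(y_0,\phi)&+\int_0^t\big[(y,\cL\phi)+(B_1y+B_3v,\phi)+(b,|A_\nu|^{1/2}\phi)_\Gamma\big]ds\\
&+\int_0^t(B_2y+v,\phi)\,dW(s)
\end{aligned}
\end{equation}
for all $\phi\in H^1(G)$. We say that $y_0$ \emph{can be steered} to $y_1$ if $y(T)=y_1$ for some controls and some corresponding weak solution. The system is \emph{exactly controllable} at time $T$ if every $y_0\in L^2(G)$ can be steered to every $y_1\in L^2_{\cF_T}(\Omega;L^2(G))$.
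\end{definition}

\begin{remark}\label{remsol}
In \cite{LLWY} the boundary control carries no weight $|A_\nu|^{1/2}$. This makes no difference when the nonzero eigenvalues of $A_\nu$ stay away from zero, as is assumed in \cite[Appendix A]{LLWY}. In general the weight is necessary. For $y_t+y_{x_1}=0$ in the unit disc, unweighted $L^2$ boundary data steer $0$ only to states with $\int|y_1|^2(1-x_2^2)^{-1/2}dx<\infty$.

Weak solutions are unique when $A_\nu$ has locally constant rank, by \cite{Ra}. We neither prove nor use uniqueness in other cases: our positive results produce a weak solution, and our negative result excludes all of them. Weak solutions satisfy the duality identity \eqref{dual} below. They are therefore the transposition solutions of \cite{LLWY} whenever the adjoint solutions can be approximated by $H^1(G)$-valued processes.
\end{remark}

The main theorem of \cite{LLWY} assumes that there are $\eta\in C^1(\overline G)$ and $c_0>0$ such that
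\begin{equation}\label{old}
-A(x,\nabla\eta(x))\ge c_0I\quad\text{in }\overline G.
\end{equation}
It gives exact controllability for $T>T_0=(\max\eta-\min\eta)/c_0$. We shall need an inequality of this kind only in a part of the domain, which may be empty. In the remaining part we follow rays, and there we need more regularity.

\begin{condition}\label{creg}
In an open set $\cO\subset\R^n$, possibly empty, the $A_i$ and $\Gamma$ are $C^\infty$, and $B_3=B_3(x)$ is deterministic, independent of $t$ and $C^\infty$. There is a modulus of continuity $\varpi$ such that, for $j=1,2$, $x,x'\in\cO$ and $s<t$, almost surely
\[
|B_j(t,x)-B_j(t,x')|\le\varpi(|x-x'|),\qquad
\E\Big(\sup_{\cO}|B_j(t)-B_j(s)|\;\Big|\;\cF_s\Big)\le\varpi(t-s).
\]
\end{condition}

Let $X=\cO\times S^{n-1}$, and identify functions on $X$ with functions homogeneous of degree zero in $\xi$. A \emph{mode} is a pair $(p,\lambda)$, where $p=(x,\xi)\in X$ and $\lambda$ is an eigenvalue of $A(p)$. If $\lambda$ does not split near $p$, it extends to a smooth function $\lambda(x,\xi)$, analytic and homogeneous of degree one in $\xi$. We call such a mode \emph{regular} unless $x\in\Gamma$ and $s\mapsto\lambda(x,\xi+s\nu(x))$ is constant near $s=0$. The regular modes form an open set. A \emph{ray} is an integral curve in $X$ of
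\[
H_\lambda=\nabla_\xi\lambda\cdot\nabla_x-\nabla_x\lambda\cdot\nabla_\xi .
\]

Fix $\varphi\in C^1([0,T]\times\R^n)$ such that
\begin{equation}\label{phi}
\varphi(T,\cdot)\le0\ \text{ in }\overline G,\qquad
\varphi_tI+A(x,\nabla\varphi)\ge0\ \text{ where }x\in\overline G\text{ and }\varphi>0.
\end{equation}
The choice $\varphi=0$ is always allowed. Set
\[
\cZ=\{(t,x)\in[0,T)\times\R^n: x\notin\overline G\text{ or }\varphi(t,x)>0\},\qquad
G_0=\{x\in\overline G:\varphi(0,x)\le0\}.
\]

\begin{definition}\label{defvis}
The \emph{visible} triples $(t,p,\lambda)$, with $0\le t<T$ and $(p,\lambda)$ a mode, form the smallest set obeying the following rules.
\begin{itemize}
\item[(V1)] Every triple with $(t,x)\in\cZ$ is visible.
\item[(V2)] If a ray defined on $[t_0,t_1]$ consists of regular modes and is visible at time $t_1$, then it is visible at time $t_0$.
\item[(V3)] Fix $(t,p)$. Let $\cV\subset\R^N$ be the smallest subspace that contains the eigenspaces of the visible triples over $(t,p)$, is invariant under $A(p)$, and is invariant under $B_3(x)P$ for the eigenprojection $P$ of each regular mode over $p$. Every triple over $(t,p)$ whose eigenspace lies in $\cV$ is visible.
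\end{itemize}
\end{definition}

\begin{condition}\label{cgeo}
We have $G_0\subset\cO$, and every mode over $G_0$ is visible at time $0$.
\end{condition}

\begin{theorem}\label{T1}
Assume Conditions \ref{creg} and \ref{cgeo}. There is a finite-dimensional space $\cN_T\subset L^2(G)$ such that, for all $y_0\in L^2(G)$ and $y_1\in L^2_{\cF_T}(\Omega;L^2(G))$, some element of $y_0+\cN_T$ can be steered to $y_1$. Moreover $\cN_T=\{0\}$, so that \eqref{sys} is exactly controllable at time $T$, in each of the following cases:
\begin{itemize}
\item[\rm(a)] for every $\kappa\in\mathbb C$, the set $\{x\in G_0:\det(B_3(x)-\kappa I)=0\}$ has measure zero;
\item[\rm(b)] the coefficients $A_i$ and $B_j$ are independent of $x_1$.
\end{itemize}
\end{theorem}

\begin{remark}\label{remold}
Suppose that \eqref{old} holds and $T>T_0$. Then $\varphi=\min\eta+c_0(T-t)-\eta(x)$ satisfies \eqref{phi}, and $G_0=\emptyset$. With $\cO=\emptyset$, both conditions and (a) are vacuous. So, in the formulation of Definition \ref{defsol}, Theorem \ref{T1} contains the theorem of \cite{LLWY} with no additional regularity.
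\end{remark}

We next identify the minimal time for a large class of systems.

\begin{condition}\label{cconv}
Condition \ref{creg} holds with $\cO=\R^n$. The number $M$ of distinct eigenvalues $\lambda_1<\dots<\lambda_M$ of $A(x,\xi)$ is the same for all $x$ and all $\xi\ne0$. If $M$ is odd and $n\ge3$, the middle eigenvalue is linear in $\xi$. Write $H_j=H_{\lambda_j}$ and $G=\{\rho<0\}$, with $\rho$ smooth and $\nabla\rho=\nu$ on $\Gamma=\{\rho=0\}$. Each family $j$ is either \emph{static}, meaning $\lambda_j\equiv0$, or satisfies
\begin{equation}\label{convex}
\rho=H_j\rho=0\quad\Longrightarrow\quad H_j^2\rho>0.
\end{equation}
\end{condition}

Let $P_j$ be the eigenprojections. A \emph{broken ray} is a continuous curve in $X$ made of finitely many arcs of rays, possibly of length zero, which passes from a family $j$ to a family $l$ only at points where
\begin{equation}\label{switch}
P_l(x,\xi)B_3(x)^\top P_j(x,\xi)\ne0.
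\end{equation}
Define the \emph{escape time}
\begin{equation}\label{Tstar}
T_*=\sup_{x\in G,\ |\xi|=1,\ j}\ \inf\big\{t:\text{some broken ray from }(x,\xi,j)\text{ is over }\Gamma\text{ at time }t\big\}\in(0,\infty].
\end{equation}

\begin{condition}\label{ccoup}
(i) If \eqref{switch} holds with $x\in G$, then $\Ran P_j$ lies in the smallest subspace that contains $\Ran P_l$ and is invariant under $A(x,\xi)$ and $B_3(x)$.

(ii) If $j$ is static, then $(I-P_j)B_3^\top$ is injective on $\Ran P_j$ for $x\in\Gamma$ and $|\xi|=1$.
\end{condition}

Part (i) is automatic if the eigenvalues are simple or if $B_3$ is scalar. Thus Condition \ref{ccoup} is no restriction for strictly hyperbolic systems without a static family.

\begin{theorem}\label{T2}
Assume Conditions \ref{cconv} and \ref{ccoup}, and let $T>T_*$. Then all conclusions of Theorem \ref{T1} hold, with $G_0=\overline G$. The system is also exactly controllable at time $T$ if
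\begin{itemize}
\item[\rm(c)] $B_1,B_2$ are deterministic and independent of $t$, and \eqref{old} holds, whatever the value of $T_0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T3}
Assume Condition \ref{cconv} and let $T<T_*$. Then some $y_0\in L^2(G)$ cannot be steered to $0$ at time $T$. In particular, \eqref{sys} is not exactly controllable at time $T$.
\end{theorem}

\begin{remark}\label{remgen}
Hypothesis (a) is generic. Replace $B_3$ near $\overline G$ by $B_3+\varepsilon x_1I$. This changes neither $T_*$ nor any of our conditions, and (a) then holds for all but countably many $\varepsilon$. Indeed, otherwise there would be infinitely many distinct $\varepsilon_i$, numbers $\kappa_i$, and subsets of $G_0$ with measures bounded below on which $\kappa_i-\varepsilon_ix_1$ is an eigenvalue of $B_3(x)$. This is impossible, because almost every $x$ lies in at most $N$ of these sets. We make no claim about $T=T_*$, or about the triviality of $\cN_T$ outside (a)--(c).
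\end{remark}

The closest earlier work is \cite{LLWY}, and the weighted energy estimate we use in $\cZ$ is a variant of theirs. Since then, Sun, Wang and Yu \cite{SWY} have treated the stochastic Maxwell equations by multipliers, for divergence-free fields and a non-optimal time. L\"u and Wang \cite{LW2} derive stochastic controllability from deterministic controllability for each sample. Our results also cover systems that are never controllable when $B_3=0$; see Section \ref{S2}.

Several ideas come from other sources. Compactness--uniqueness follows \cite{BLR}. Defect measures are due to G\'erard and Tartar \cite{Ge,Ta}, and we use them as in \cite{Le,BG,BL}. Working with a forward adjoint equation follows \cite{LZ19}. Rule (V3) is a microlocal analogue of Peng's rank condition \cite{Pe} (see also \cite{LW1}), and the exchange of energy behind it resembles mode conversion in random media \cite{RPK}. For scalar equations, propagation of singularities is studied in \cite{Ab}, and the positivity of the It\^o term is used for unique continuation in \cite{LL}. The additional ingredients here are a transport inequality with exchange between families, a trace estimate that carries it up to a characteristic boundary, and a uniqueness argument that combines compactness with a change of measure as in the support theorem \cite{SV}.

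Section \ref{S2} explains the geometric condition and computes $T_*$ in two examples. Section \ref{S3} contains the duality argument and the hidden regularity. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{S4}, and Theorem \ref{T3} in Section \ref{S5}. Two lemmas are proved in the appendices.

\section{The geometric meaning of the conditions}\label{S2}

Suppose that $v$ is polarized in the family $l$. The noise $v\,dW$ travels along the rays of that family, and does no harm if they leave $G$ before time $T$. Meanwhile the drift $B_3v$ acts on every family $j$ with $P_jB_3P_l\ne0$, which is \eqref{switch}. A slow or trapped wave can thus be controlled through a fast one. Inequality \eqref{old} makes all broken rays escape within time $T_0$, whereas we need only one escaping broken ray from each mode.

\begin{example}[Shallow-water equations]\label{exsw}
Let $G\subset\R^2$ be a disc of radius $R$. Linearize about a flow with constant velocity $U$ and wave speed $c$, where $|U|\ne c$. Then
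\[
A(\xi)=(U\cdot\xi)I+c\begin{pmatrix}0&\xi^\top\\ \xi&0\end{pmatrix}.
\]
For $|\xi|=1$, the eigenvectors $(0,\xi^\perp)$ and $(1,\pm\xi)$ have group velocities $U$ and $U\pm c\xi$. Let $B_1,B_2$ satisfy Condition \ref{creg} in $\R^2$, and take
\[
B_3=\beta(x)I+\gamma(x)J,\qquad J(a_0,a_1,a_2)=(0,-a_2,a_1),
\]
with $\beta,\gamma$ smooth and bounded, and $\gamma\ne0$ in $\overline G$. The Coriolis matrix $J$ couples the vortical family to both wave families, in both directions. Conditions \ref{cconv} and \ref{ccoup} hold, also for $U=0$. We claim that
\begin{equation}\label{Tsw}
T_*=\frac Rc\quad\text{if }|U|<c,\qquad T_*=\frac{2R|U|}{|U|^2+c^2}\quad\text{if }|U|>c.
\end{equation}

Up to time $t$, the broken rays from $(x,\xi)$ fill the triangle with vertices $x$ and $x+t(U\pm c\xi)$. Hence $T_*=R/\min_\xi r(\xi)$, where $r(\xi)$ is the least radius of a disc containing $0$ and $U\pm c\xi$. If this disc has centre $a$, then $|a|\le r$ and $|a-U|^2+c^2\le r^2$. So $r\ge c$, with equality when $|U|<c$. When $|U|>c$ we get $|U|\le r+\sqrt{r^2-c^2}$. This means $r\ge(|U|^2+c^2)/(2|U|)$, with equality for $\xi\perp U$, and \eqref{Tsw} follows.

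Thus \eqref{Tsw} is the minimal control time if the level sets of $\beta$ have measure zero, or if the coefficients are independent of $x_1$. In comparison, \eqref{old} requires $|U|>c$, and then $T_0\ge2R/(|U|-c)$. For $|U|=2c$ the two times are $4R/(5c)$ and $2R/c$.

If instead $\gamma\equiv0$, there is no switching and $T_*=2R/\min\{|U|,\big||U|-c\big|\}$. For $U\ne0$ this is the minimal time under the same hypotheses. For $U=0$ the system is never exactly controllable.
\end{example}

\begin{example}[Maxwell system]
Let $G\subset\R^3$ be smooth and convex with positive principal curvatures, and let $A(\xi)(E,H)=(-\xi\times H,\xi\times E)$. We impose no divergence constraint. The eigenvalues $0,\pm|\xi|$ are double. Because of the static family, the system is never exactly controllable when $B_3=0$ and Condition \ref{creg} holds in $\R^3$.

Almost every constant matrix $B_0$ has the following two properties for all $|\xi|=1$. First, $A(\xi)$ and $B_0$ have no common invariant subspace of dimension $k\in\{1,\dots,5\}$. Indeed, the pairs formed by $\xi$ and an $A(\xi)$-invariant subspace depend on at most $2+\min\{k,6-k\}$ parameters. This is less than the number $k(6-k)$ of linear conditions that invariance imposes on $B_0$. Second, $B_0^\top$ maps no line of $\ker A(\xi)$ into $\ker A(\xi)$, since here there are three parameters and four conditions.

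For $B_3=B_0+\beta(x)I$, these properties give Condition \ref{ccoup} and allow each family to reach the others by instantaneous switches. Hence $T_*=\frac12\operatorname{diam}G$. If $\beta$ is smooth and bounded and its level sets have measure zero, this is the minimal control time for all $B_1,B_2$ satisfying Condition \ref{creg} in $\R^3$.
\end{example}

\section{Duality and hidden regularity}\label{S3}

Put $B=(B_3B_2-B_1)^\top$ and $C=-B_3^\top$. A \emph{test process} is an It\^o process $z$ in $H^1(G)$ with deterministic initial value and with drift and diffusion coefficients in $L^2_\F(0,T;H^1(G))$. Define $f,Z,g$ and $[z]$ by
\begin{gather*}
dz+\cL z\,dt=(Bz+f)\,dt+(Cz+Z)\,dW(t)\ \text{ in }G,\qquad g=|A_\nu|^{1/2}z|_\Gamma,\\
[z]^2=\E\int_0^T\big(\|f\|^2+\|Z\|^2+\|g\|_\Gamma^2\big)dt.
\end{gather*}
The extension $w=\underline z$ of $z$ by zero satisfies
\begin{equation}\label{ext}
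dw+\cL w\,dt=(Bw+f+h\delta_\Gamma)\,dt+(Cw+Z)\,dW(t)\quad\text{in }\R^n,
\end{equation}
where $h=-A_\nu z$. Note that $\|h\delta_\Gamma\|_{H^{-1}}\le K\|h\|_\Gamma\le K\|g\|_\Gamma$. The group $e^{-t\cL}$ acts on $L^2(\R^n)$ and on $H^{-1}(\R^n)$, so Duhamel's formula for \eqref{ext} holds in $H^{-1}$.

A \emph{free solution} is a mild solution of \eqref{ext} with $f=Z=h=0$. It exists uniquely for each initial value in $L^2$ and has finite speed of propagation. We define $\cN_T$ as the closed space of those $e\in L^2(G)$ whose free solution is almost surely supported in $\overline G$ for $0\le t\le T$.

\begin{lemma}\label{energy}
Every test process satisfies
\[
\E\sup_{t\le T}\|z(t)\|^2\le K\big(\|z(0)\|^2+[z]^2\big),\qquad \sup_{t\le T}\E\|\varphi_+z(t)\|^2\le K[z]^2.
\]
A free solution with initial value in $\cN_T$ vanishes in $\cZ$. In particular, the elements of $\cN_T$ are supported in $G_0$.
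\end{lemma}

\begin{proof}
For a real $C^1$ function $\psi(t,x)$, It\^o's formula gives
\begin{equation}\label{ito}
\begin{aligned}
d(\psi z,z)={}&\Big[\big((\psi_t+A(x,\nabla\psi)-\psi\textstyle\sum_iA_{i,x_i})z,z\big)-(\psi A_\nu z,z)_\Gamma+2\re(\psi z,Bz+f)\\
&\quad+\big(\psi(Cz+Z),Cz+Z\big)\Big]dt+2\re(\psi z,Cz+Z)\,dW(t).
\end{aligned}
\end{equation}
With $\psi=1$, the first estimate follows from the Burkholder--Davis--Gundy and Gronwall inequalities. With $\psi=\varphi_+^2$, we use \eqref{phi} and drop the nonnegative It\^o term to get
\[
\E\|\varphi_+z(t)\|^2\le K\int_t^T\E\|\varphi_+z\|^2ds+K[z]^2,
\]
and Gronwall's inequality gives the second estimate. By Friedrichs' mollifier lemma, free solutions satisfy \eqref{ito} in $\R^n$ without a boundary term. The same argument proves the remaining assertions.
\end{proof}

Let $\Pi_{\cN}$ be the orthogonal projection onto a closed subspace $\cN\subset L^2(G)$. We consider the observability estimate
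\begin{equation}\label{obs}
\|z(0)\|\le K\big([z]+\|\Pi_{\cN}z(0)\|\big)\quad\text{for all test processes }z.
\end{equation}

\begin{lemma}\label{duality}
If \eqref{obs} holds, then for all $y_0,y_1$ some element of $y_0+\cN$ can be steered to $y_1$. Conversely, if every $y_0$ can be steered to $0$, then \eqref{obs} holds with $\cN=\{0\}$.
\end{lemma}

\begin{proof}
For a weak solution and a test process, It\^o's formula for the pairing of $H^1(G)'$ with $H^1(G)$ gives
\begin{equation}\label{dual}
\E(y(T),z(T))-(y_0,z(0))=\E\int_0^T\big[(y,f+B_2^\top Z)+(v,Z)+(b,g)_\Gamma\big]dt.
\end{equation}
If $y_0$ can be steered to $0$, then $|(y_0,z(0))|\le K_{y_0}[z]$. The converse assertion now follows from the uniform boundedness principle.

Assume \eqref{obs}. By Lemma \ref{energy}, the functional $\E(y_1,z(T))-(y_0,z(0))$ is bounded by the $L^2$ norm of $(f+B_2^\top Z,Z,g,\Pi_\cN z(0))$. The Riesz theorem gives adapted $L^2$ processes $y,v,b$ and $e\in\cN$ such that \eqref{dual} holds with $y_1$ and $y_0+e$ on the left. Define an $H^1(G)'$-valued process $\hat y$ by the right side of \eqref{weak}, with initial value $y_0+e$. Apply It\^o's formula to $(\hat y,z)$ and subtract. If $a$ is the drift coefficient of $z$, we obtain
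\[
\E(\hat y(T)-y_1,z(T))=\E\int_0^T(\hat y-y,a)\,dt.
\]
Taking $a=0$ and using martingale representation gives $\hat y(T)=y_1$. Since $a$ is arbitrary, $\hat y=y$. So $y$ is a weak solution with $u=\Pi_-b$.
\end{proof}

From now on, an \emph{operator} is a classical pseudodifferential operator whose kernel has compact support in $\cO\times\cO$. It \emph{lives in} $V\subset X$ if its full symbol is rapidly decreasing outside a compact subset of $V$. We write $\Op(a)$ for a quantization of order zero of $a\in C_c^\infty(X)$. The following hidden regularity result is proved in Appendix \ref{AA}.

\begin{lemma}\label{hidden}
Let $(p_0,\lambda)$ be a regular mode with $p_0=(x_0,\xi_0)$ and $x_0\in\Gamma$. Let $P$ be its eigenprojection and $V$ a sufficiently small neighbourhood of $p_0$.
\begin{itemize}
\item[\rm(i)] Suppose $\xi_0=\pm\nu(x_0)$. Let $Q$ be of order zero and live in $V$. Let $\Lambda$ be a scalar self-adjoint operator of order one whose principal symbol equals $\lambda$ in $V$. Then
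\[
\sup_{t\le T}\Big\|\int_0^te^{-i(t-s)\Lambda}Q(h(s)\delta_\Gamma)\,ds\Big\|\le K\|h\|_{L^2((0,T)\times\Gamma)}.
\]
\item[\rm(ii)] Suppose $\xi_0\ne\pm\nu(x_0)$. Let $S$ be of order zero, live in $V$ and have principal symbol $s=sP$. Then for every test process, $S\underline z\in L^2_\F(0,T;H^1(\R^n))$ and
\[
\E\int_0^T\|S\underline z\|_\Gamma^2\,dt\le K\big(\|z(0)\|^2+[z]^2\big).
\]
\end{itemize}
\end{lemma}

\section{The observability estimate and the exact controllability}\label{S4}

In the setting of Theorem \ref{T2} we take $\varphi=0$. The main step is the following.

\begin{proposition}\label{Pobs}
Assume Conditions \ref{creg} and \ref{cgeo}, or assume Conditions \ref{cconv} and \ref{ccoup} and $T>T_*$. Then $\cN_T$ is finite-dimensional and \eqref{obs} holds with $\cN=\cN_T$.
\end{proposition}

To prove it we study two types of sequences $(w_k)$, possibly complex-valued. In both, there are deterministic $e_k\in L^2(\R^n)$ with $\|e_k\|=1$ and $e_k\rightharpoonup0$, and all $e_k$ and $w_k(t)$, $t\le T$, are supported in one ball.
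\begin{itemize}
\item \emph{Type I:} $w_k=\underline{z_k}$ for test processes with $z_k(0)=e_k$ and $[z_k]\to0$.
\item \emph{Type II:} $w_k$ is a free solution with $\E\|w_k(0)-e_k\|^2\to0$. The filtered probability space, the Brownian motion and the $B_j$ may depend on $k$. The bounds on the $B_j$, the modulus $\varpi$ and the restriction $B_3|_\cO$ do not.
\end{itemize}
We call the sequence \emph{silent} if $\E\|w_k\|^2_{L^2(F)}\to0$ for every compact $F\subset\cZ$. Sequences of type I are silent by Lemma \ref{energy}. Let $h_k$ be the boundary source in \eqref{ext}, which is zero for type II. For both types, \eqref{ito} and the Burkholder--Davis--Gundy inequality give
\begin{equation}\label{incr}
\E\sup_{t\le T}\|w_k(t)\|^2\le K,\qquad \E\big|\|w_k(t)\|^2-\|w_k(s)\|^2\big|\le K|t-s|^{1/2}+o(1),
\end{equation}
uniformly in $s,t\le T$.

Choose $R_k\to\infty$ so slowly that
\begin{equation}\label{slow}
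R_k^2\big(\|e_k\|_{H^{-1}}+\|h_k\|_{L^2_\F(0,T;L^2(\Gamma))}\big)\to0.
\end{equation}
Let $\theta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
\[
\Theta_k=\theta\big(\log\langle D\rangle/\log R_k\big),\qquad \tw_k=\Theta_kw_k.
\]
The commutator of $\Theta_k$ with a $C_c^\infty$ function is $O(1/\log R_k)$ from $H^s$ to $H^{s+1}$. Hence, for $\chi\in C_c^\infty(\cO)$, the operator $\chi[\Theta_k,\cL]=[\Theta_k,\chi\cL]-[\Theta_k,\chi]\cL$ tends to zero in norm on $L^2$. So do $\chi[\Theta_k,C]$ and, by uniform approximation with smooth functions, $\chi[\Theta_k,B]$. Also $(I-\Theta_k)(h_k\delta_\Gamma)\to0$ in $L^2$ by \eqref{slow}. Therefore
\begin{equation}\label{high}
d\tw_k+\cL\tw_k\,dt=\big(B\tw_k+h_k\delta_\Gamma+o(1)\big)dt+\big(C\tw_k+o(1)\big)dW(t)\quad\text{in }\cO,
\end{equation}
where the errors tend to zero in $L^2_\F(0,T;L^2_{\rm loc}(\cO))$.

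An operator of order $-1$ composed with $\Theta_k$ has norm $O(1/R_k)$. So the construction of \cite{Ge,Ta}, by G\aa rding's inequality and a diagonal argument, applies. Along a subsequence it gives nonnegative Hermitian matrix measures $\mu$ on $[0,T]\times X$ and $\mu^0$ on $X$ such that
\[
\E\int_0^T\alpha(t)(\Op(a)\tw_k,\tw_k)\,dt\to\int\alpha\tr(a\,d\mu),\qquad
\E(\Op(a)\tw_k(0),\tw_k(0))\to\int\tr(a\,d\mu^0)
\]
for continuous $\alpha$ and $a\in C_c^\infty(X)$. By \eqref{incr}, $\mu$ gives no mass to any time slice.

\begin{lemma}\label{average}
Let $0\le s<s'\le T$ and $\alpha\in C^1$. Let $a_k$ be $\cF_s$-measurable random symbols that stay in a bounded subset of $C_c^\infty(X)$. Then
\[
\E\int_s^{s'}\alpha(t)\big(\Op([A,a_k])\tw_k,\tw_k\big)dt\to0.
\]
In particular, $A\mu=\mu A$.
\end{lemma}

\begin{proof}
Let $Y_k$ be of order $-1$ with principal symbol $|\xi|^{-1}a_k$. Apply It\^o's formula to $\alpha(Y_k\tw_k,\tw_k)$, first after mollification in $x$. The operator $Y_k\cL+\cL^*Y_k$ has order zero and principal symbol $-i[A,a_k]$. The boundary terms tend to zero because $h_k\delta_\Gamma\to0$ in $H^{-1}$. Every other term tends to zero because $\|Y_k\Theta_k\|+\|Y_k^*\Theta_k\|\le K/R_k$.
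\end{proof}

The next lemma describes transport along a ray. The third term in \eqref{transport} is the energy that the noise feeds into the mode.

\begin{lemma}\label{Ltransport}
Let $\lambda$ be a smooth eigenvalue of constant multiplicity on an open set $V\subset X$, with eigenprojection $P$. For sequences of type I, assume that these modes are regular. Put $m=\tr(P\mu)$ and $m^0=\tr(P\mu^0)$.
\begin{itemize}
\item[\rm(i)] For $0\le\psi\in C^1_c((-\infty,T)\times V)$,
\begin{equation}\label{transport}
\Big|\int\psi(0,\cdot)\,dm^0+\int(\partial_t+H_\lambda)\psi\,dm+\int\psi\tr(PC\,d\mu\,C^\top P)\Big|\le K\int\psi\,dm.
\end{equation}
The constant is uniform for $\psi$ supported over a fixed compact subset of $V$.
\item[\rm(ii)] If $q=qP$ is a smooth symbol and $q\mu=0$ near a point of $[0,T)\times V$, then $qC\mu=0$ near that point.
\end{itemize}
\end{lemma}

\begin{proof}
By a partition of unity we may take $V$ small. Fix a scalar self-adjoint operator $\Lambda$ with principal symbol $\lambda$ in $V$.

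\textbf{Step 1. An energy identity without boundary term.}
Let $Q$ live in $V$ and have principal symbol $q=qP$. Then $Q'=i\Lambda Q-Q\cL$ has order zero. For real $\alpha\in C_c^\infty((-\infty,T))$ put
\[
v_k=\alpha Q\tw_k,\qquad F_k=(\alpha'Q+\alpha Q'+\alpha QB)\tw_k.
\]
By \eqref{high},
\[
dv_k+i\Lambda v_k\,dt=\big(F_k+\alpha Q(h_k\delta_\Gamma)+o(1)\big)dt+\big(\alpha QC\tw_k+o(1)\big)dW(t).
\]
We claim that
\begin{equation}\label{ident}
\E\|v_k(0)\|^2+\E\int_0^T\big[2\re(F_k,v_k)+\alpha^2\|QC\tw_k\|^2\big]dt\to0.
\end{equation}
If $h_k=0$ or $V$ lies away from $\Gamma$, then $Q(h_k\delta_\Gamma)\to0$ in $L^2$, and \eqref{ident} is It\^o's formula for $\|v_k\|^2$. In the situation of Lemma \ref{hidden}(i), we first subtract from $v_k$ the Duhamel integral of $\alpha Q(h_k\delta_\Gamma)$. This integral is adapted and tends to zero in $L^2(\Omega;C([0,T];L^2))$, so \eqref{ident} follows again. In the situation of Lemma \ref{hidden}(ii), $v_k$ is $H^1$-valued. It\^o's formula in the triple $H^1\subset L^2\subset H^{-1}$ then has the additional term
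\[
2\re\E\int_0^T\alpha^2\big(h_k,\;Q^*Qw_k-Q^*Q(I-\Theta_k)w_k\big)_\Gamma\,dt.
\]
Its first part tends to zero by Lemma \ref{hidden}(ii), and its second part by \eqref{slow}.

To prove (ii), cut off $q$ and choose $\alpha$ so that $\alpha q\mu=0$. Then $v_k\to0$ in $L^2$, and \eqref{ident} gives $\alpha qC\mu=0$.

\textbf{Step 2. The terms without $B$.}
It suffices to prove (i) for $\psi=\alpha(t)^2\phi(p)^2$ with $\phi$ real and smooth. Indeed, convolution in a chart shows that every nonnegative $\psi$ is a $C^1$ limit of positive superpositions of such products.

Fix an operator $\Pi$ living in $V$, with principal symbol $\chi P$, where $\chi=1$ near a compact set containing $\operatorname{supp}\phi$. Take $Q=\Op(\phi)\Pi$. The principal symbol of $Q'$ is $(H_\lambda\phi)P+\phi\pi'$, where $\pi'$ is that of $i\Lambda\Pi-\Pi\cL$ and does not depend on $\phi$. Since $\mu P=P\mu P$ by Lemma \ref{average}, the term with $\pi'$ contributes at most $K\int\psi\,dm$ in absolute value to the limit in \eqref{ident}. The other terms without $B$ converge to the three integrals on the left of \eqref{transport}.

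\textbf{Step 3. The term with $B$.}
Freeze $B$ at the left endpoints of a time partition of mesh $\varepsilon$, and mollify it in $x$ at scale $\varepsilon$. Call the result $B^\varepsilon$. If $t$ lies in an interval with left endpoint $s$, replace $\|w_k(t)\|^2$ by $\|w_k(s)\|^2$ using \eqref{incr}, and condition on $\cF_s$. For compact $F\subset\cO$, Condition \ref{creg} then gives
\[
\E\int_0^T\sup_F|B-B^\varepsilon|\,\|w_k\|^2dt\le K\big(\varpi(\varepsilon)+\sqrt\varepsilon\big)+o(1).
\]
The principal symbol of $Q^*QB^\varepsilon-Q^*B^\varepsilon Q$ is
\[
\phi^2PB^\varepsilon(I-P)=[A,a],\qquad a=\phi^2PB^\varepsilon(\lambda-A)^{-1}(I-P).
\]
By Lemma \ref{average} on each interval, this operator contributes nothing in the limit. Finally, $|(B^\varepsilon v_k,v_k)|\le K\|v_k\|^2$. Letting $k\to\infty$ and then $\varepsilon\to0$, we bound the term with $B$ by $K\int\psi\,dm$.
\end{proof}

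The eigenprojection of any mode $(p,\lambda)$ continues to a smooth Riesz projection $P$ near $p$. We call the triple $(t,p,\lambda)$ \emph{empty} if $P\mu=0$ near $(t,p)$.

\begin{lemma}\label{rules}
For a silent sequence, the empty triples obey {\rm(V1)--(V3)}. Hence every visible triple is empty.
\end{lemma}

\begin{proof}
Rule (V1) follows from silence, since $\Theta_k$ commutes with cutoffs in the limit.

For (V2) we may assume that the ray $p(t)$ lies in one set $V$ as in Lemma \ref{Ltransport}. Take
\[
\psi(t,p)=e^{(K+1)t}\alpha(t)\,\psi_0\big(\exp((t_1-t)H_\lambda)p\big).
\]
Here $\psi_0\ge0$ is positive at $p(t_1)$ and has small support. The function $\alpha\ge0$ is supported near $[t_0,t_1]$, is positive at $t_0$, and decreases only near $t_1$. Since $m=0$ near $(t_1,p(t_1))$, we have $(\partial_t+H_\lambda)\psi\ge(K+1)\psi$ on $\operatorname{supp}m$. The first and third integrals in \eqref{transport} are nonnegative, so $\int\psi\,dm=0$.

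For (V3), let $\mathcal I$ be the set of smooth row symbols $q$ with $q\mu=0$ near $(t,p)$. The space $\cV'=\{q(p)^*:q\in\mathcal I\}$ contains the eigenspaces of the empty triples. Let $q\in\mathcal I$ and let $P$ belong to a regular mode. Then $qA$ and $qP$ lie in $\mathcal I$ by Lemma \ref{average}, and $qPC\in\mathcal I$ by Lemma \ref{Ltransport}(ii). So $\cV'$ is invariant under $A(p)$ and $B_3P$, and $\cV\subset\cV'$.

Now let $P$ be the Riesz projection of a mode whose eigenspace lies in $\cV'$. There is a matrix $q$ with rows in $\mathcal I$ and $q(p)=P(p)$. Near $(t,p)$ we have $qP\mu=0$, and $q$ is injective on $\Ran P$. Hence $P\mu=0$ there.
\end{proof}

For Theorem \ref{T2} we also need to treat irregular boundary modes that are not coupled to any other mode.

\begin{lemma}\label{bdry}
Assume Condition \ref{cconv} and let the sequence be silent. If $j$ is not static, then every triple $(t,p,\lambda_j(p))$ with $t<T$, $x\in\Gamma$ and $H_j\rho(p)\ge0$ is empty.
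\end{lemma}

\begin{proof}
By \eqref{convex}, the ray leaves $\overline G$ at once. If the mode is regular, Lemma \ref{rules} applies. It remains to treat the compact set $D_j\subset\{\rho=H_j\rho=0\}$ where the family $j$ is irregular. Write $m_j=\tr(P_j\mu)$.

\textbf{Step 1. Structure of $D_j$.}
Let $(x,\xi)\in D_j$, and recall that $\lambda_j(x,-\xi)=-\lambda_{M+1-j}(x,\xi)$. If $\xi=\pm\nu$, then $\lambda_j(x,\xi)=0$ by homogeneity. Otherwise $\lambda_j(x,\xi+s\nu)$ is constant for all real $s$ by analyticity, so $\lambda_j(x,\nu)=\lambda_j(x,-\nu)=0$. Then $j$ is the middle index and $\lambda_j(x,\cdot)$ is linear. This is assumed for $n\ge3$, and follows from homogeneity and analyticity for $n=2$.

In both cases there is $i\in\{j,M+1-j\}$ with
\[
\lambda_i(x,\nu)=0,\qquad \nabla_\xi\lambda_j(x,\xi)=\nabla_\xi\lambda_i(x,\nu).
\]
A static family is necessarily the middle one, and accounts for the zero eigenvalue of $A_\nu$. So if there is a static family, all other families are regular. We may therefore assume that there is none.

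The index $i$ is the same for all irregular modes over a small neighbourhood of $x$. Put $a(x)=\lambda_i(x,\nabla\rho(x))$ there. Euler's identities give, at $\xi=\nabla\rho(x)$,
\[
\nabla_\xi\lambda_i\cdot\nabla a=\nabla_\xi\lambda_i\cdot\nabla_x\lambda_i+\rho''(\nabla_\xi\lambda_i,\nabla_\xi\lambda_i)=H_i^2\rho.
\]
Hence, over this neighbourhood, $a=0$ and $H_ja>0$ on every $D_j$.

\textbf{Step 2. Near $D_j$, the measure $m_j$ is carried by $D_j$.}
Fix $T'<T$. By \eqref{convex} there are $\delta<T-T'$ and a neighbourhood $V_j$ of $D_j$ such that, along every ray from $V_j$, the function $\rho$ is strictly convex on $[0,\delta]$ and positive at $\delta$. If the ray starts over $\overline G$, it cannot meet $D_j$ in $(0,\delta]$. Lemma \ref{rules} gives $m_j=0$ on $[0,T']\times(V_j\setminus D_j)$.

\textbf{Step 3. There is no mass on $D_j$.}
Let $0\le\psi\in C_c^\infty((0,T')\times\R^n)$. Apply \eqref{ito} to $\tw_k$, using \eqref{high}. For type I we do this separately on the two sides of $\Gamma$, and the boundary terms add up to
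\[
-(\psi A_\nu z_k,z_k)_\Gamma+2\re\big(\psi A_\nu z_k,(I-\Theta_k)w_k\big)_\Gamma .
\]
This tends to zero in $L^1$ by \eqref{slow} and $[z_k]\to0$. Since $\mu=\sum_jP_j\mu P_j$ and $P_jA(x,\nabla\psi)P_j=(H_j\psi)P_j$, we obtain
\[
\Big|\sum_j\int(\partial_t+H_j)\psi\,dm_j\Big|\le K\sup\psi.
\]
Choose smooth $\beta_j:X\to[0,1]$, equal to $0$ near $D_j$ and to $1$ outside a compact subset of $V_j$. Subtract \eqref{transport} for the functions $\psi\beta_j$. By Step 2, this leaves
\[
\Big|\sum_j\int_{(0,T')\times D_j}(\partial_t+H_j)\psi\,dm_j\Big|\le K\sup\psi.
\]
Take $\psi=\varepsilon\chi(t,x)(2+\arctan(a/\varepsilon))$, where $\chi\ge0$ is supported over a neighbourhood as in Step 1. Letting $\varepsilon\to0$ gives $\sum_j\int_{(0,T')\times D_j}\chi H_ja\,dm_j=0$. So $m_j=0$ on $[0,T')\times V_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pobs}]
We first show that there is no silent sequence. Suppose that $(w_k)$ is one.

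\textbf{Step 1. All modes over $G_0$ are empty at time $0$.}
Under Condition \ref{cgeo} this is Lemma \ref{rules}.

Under the hypotheses of Theorem \ref{T2}, consider first a mode over $G$ at a time $t<T-T_*$. Some broken ray from it meets $\Gamma$ before time $T$. At the first such moment it follows a non-static family with $H_j\rho\ge0$, so it is empty by Lemma \ref{bdry}. Emptiness is an open property. We follow the broken ray backwards through $G$, using (V2) on each arc, and (V3) with Condition \ref{ccoup}(i) at each switch. Hence the initial mode is empty.

A non-static mode over $\Gamma$ at time $0$ is either covered by Lemma \ref{bdry}, or is regular and enters $G$. In both cases it is empty. If $j$ is static, the other families are regular, so the space $\cV$ of (V3) contains $\Ran(I-P_j)$ and its image under $B_3$. By Condition \ref{ccoup}(ii) these span $\R^N$. So the static mode is empty too.

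\textbf{Step 2. The contradiction.}
By compactness, there are $\chi\in C_c^\infty(\cO)$, equal to $1$ near $G_0$, and $\delta_0>0$ such that
\[
\E\int_0^{\delta_0}\big(\|\chi\tw_k\|^2+\|(1-\chi)w_k\|^2\big)dt\to0.
\]
Apply $I-\Theta_k$ to Duhamel's formula for $w_k$. The contributions of $e_k$ and $h_k$ tend to zero by \eqref{slow}. Thus $\E\|w_k(t)-\tw_k(t)\|^2\le Kt+o(1)$. Together with \eqref{incr}, this gives
\[
\delta(1-K\sqrt\delta)\le\limsup_{k\to\infty}\E\int_0^\delta\|w_k\|^2dt\le K\delta^2\qquad(0<\delta\le\delta_0),
\]
which is false for small $\delta$.

\textbf{Step 3. Conclusion.}
An infinite orthonormal sequence in $\cN_T$ would give a silent sequence of type II, by Lemma \ref{energy}. So $\dim\cN_T<\infty$.

If \eqref{obs} fails, there are test processes with $\|z_k(0)\|=1$, $[z_k]\to0$ and $\Pi_{\cN_T}z_k(0)\to0$. We may assume that $z_k(0)\rightharpoonup e$. The sequence $z_k(0)$ is Cauchy, since otherwise normalized differences of the $z_k$ would form a sequence of type I. By Lemma \ref{energy} and \eqref{ext}, $\underline{z_k}$ converges to a free solution supported in $\overline G$. Hence $e\in\cN_T$, $\|e\|=1$ and $\Pi_{\cN_T}e=0$, a contradiction.
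\end{proof}

For case (a) we need one more fact, proved in Appendix \ref{AB}.

\begin{lemma}\label{weaknull}
Assume {\rm(a)} and let $0\ne e\in L^2(G_0)$. There are $\sigma_k>0$ such that $e^{\sigma_kC}e/\|e^{\sigma_kC}e\|\rightharpoonup0$.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
Controllability up to $\cN_T$ follows from Proposition \ref{Pobs} and Lemma \ref{duality}. It remains to show that $\cN_T=\{0\}$ in the three cases. Suppose that $0\ne e\in\cN_T$, and let $w$ be its free solution.

\textbf{Case (a).}
Fix $\sigma>0$ and let $s>0$ be small. By Girsanov's theorem, $\widehat W(t)=W(t)-\sigma t/s$ is a Brownian motion on $[0,s]$ under an equivalent probability $\mathbb Q$. Then
\[
w(t)=e^{-t\cL}e+\int_0^te^{-(t-r)\cL}\Big(\frac\sigma sC+B\Big)w\,dr+\int_0^te^{-(t-r)\cL}Cw\,d\widehat W(r),
\]
and $\E^{\mathbb Q}\|w(t)\|^2\le K_\sigma$ for $t\le s\le1$.

Since $e$ is supported in $G_0\subset\cO$, the function $\bar w(t)=e^{\sigma tC/s}e$ is deterministic and solves $\bar w'=(\sigma/s)C\bar w$. The vectors $e$ and $C\bar w(t)$, $t\le s$, lie in a compact subset of $L^2$ that does not depend on $s$. On this set $e^{-t\cL}\to I$ uniformly as $t\to0$. Hence $\Delta(t)=(\E^{\mathbb Q}\|w(t)-\bar w(t)\|^2)^{1/2}$ satisfies
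\[
\Delta(t)\le o(1)+\frac{K\sigma}s\int_0^t\Delta(r)\,dr\qquad\text{as }s\to0,
\]
and $\Delta(s)\to0$ by Gronwall's inequality.

Take $\sigma_k$ from Lemma \ref{weaknull}, and put $c_k=\|e^{\sigma_kC}e\|$ and $e_k=e^{\sigma_kC}e/c_k$. By what we just proved, there are $s_k\to0$ such that the events
\[
\Omega_k=\big\{\|c_k^{-1}w(s_k)-e_k\|<1/k\big\}\in\cF_{s_k}
\]
have positive $\mathbb P$-probability. Under $\mathbb P(\cdot\mid\Omega_k)$, the process $w_k(t)=c_k^{-1}w(s_k+t)$ is a free solution for the shifted coefficients, filtration and Brownian motion. Condition \ref{creg} holds with the same $\varpi$. Since $w=0$ in $\cZ$, the process $w_k$ vanishes on any given compact subset of $\cZ$ for large $k$. We have built a silent sequence of type II, which is impossible.

\textbf{Case (b).}
For $\phi\in C_c^\infty(-1/k,1/k)$, the convolution $\phi*w$ in the variable $x_1$ is a free solution. The map $\phi\mapsto\phi*e$ is injective, by the Fourier transform. So we can choose $\phi_k\in C_c^\infty(-1/k,1/k)$ such that the $\phi_k*e$ are orthonormal. Then $(\phi_k*w)$ is again a silent sequence of type II.

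\textbf{Case (c).}
The spaces $\cN_s$ decrease with $s$ and are finite-dimensional for $s>T_*$. Hence $\cN_s=\cN_{s'}$ for some $T_*<s<s'\le T$. By the Markov property, an initial value lies in $\cN_{r+s}$ exactly when it lies in $\cN_r$ and its free solution is in $\cN_s$ at time $r$ almost surely. It follows that $\cN_{r+s}=\cN_{r+s'}$ for all $r\ge0$, so the spaces are constant from $s$ on. They are trivial beyond $T_0$, by Remark \ref{remold} and Lemma \ref{energy}.
\end{proof}

\section{The lack of exact controllability before time $T_*$}\label{S5}

\begin{proof}[Proof of Theorem \ref{T3}]
Fix $T<T'<T_*$. Choose $(x_0,\xi_0,j_0)$ with $x_0\in G$ such that all broken rays from it stay over $G$ during $[0,T']$.

\textbf{Step 1. These broken rays stay away from $\Gamma$.}
Let $\cK_j\subset[0,T']\times X$ be the closure of the set of points that they reach in the family $j$. It is compact, lies over $\overline G$, and is invariant under the forward flow of $\partial_t+H_j$ up to time $T'$. Since \eqref{switch} is an open condition,
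\begin{equation}\label{closed}
P_jCP_l=0\quad\text{on }\cK_l\setminus\cK_j.
\end{equation}
If $j$ is not static, then $H_j\rho<0$ on $\cK_j\cap\{t\le T,\ \rho=0\}$, because otherwise \eqref{convex} would take the ray out of $\overline G$. By compactness there is $0<\delta<-\rho(x_0)$ such that $H_j\rho\le0$ on $\cK_j\cap\{t\le T,\ \rho\ge-\delta\}$ for all $j$. So $\rho\le-\delta$ along all our broken rays up to time $T$, and hence on $\cK_j\cap\{t<T\}$.

\textbf{Step 2. A wave packet.}
Take a unit vector $r\in\Ran P_{j_0}(x_0,\xi_0)$ and $\phi\in C_c^\infty(\R^n)$ with $\|\phi\|=1$. Let $w_k$ be the free solution with initial value
\[
e_k(x)=k^{n/4}\phi\big(\sqrt k(x-x_0)\big)e^{ikx\cdot\xi_0}r.
\]
This is a sequence of type II, and $\mu^0=rr^\top\delta_{(x_0,\xi_0)}$.

Approximate $B$ and $C$ within $\varepsilon$, on the ball carrying the $w_k$, by coefficients that are smooth and compactly supported in $x$. This changes $w_k$ by $O(\varepsilon)$ in $L^2$, uniformly in $k$. The new solutions tend to zero in $L^2_\F(0,T;H^{-1})$, by Duhamel's formula in $H^{-1}$. Hence so does $w_k$. Choosing $R_k$ to grow slowly enough, we get $w_k-\tw_k\to0$ in $L^2_\F(0,T;L^2)$.

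\textbf{Step 3. The measure $m_j$ is carried by $\cK_j$.}
For $t_1<T$ put $\mathfrak m(t_1)=\sum_jm_j(\{t<t_1\}\setminus\cK_j)$. Let $0\le\psi_0\le1$ be smooth with compact support in $\{0<t<t_1\}\setminus\cK_j$. For $t\ge0$ set
\[
\psi(t,p)=\int_t^T\psi_0\big(s,\exp((s-t)H_j)p\big)\,ds.
\]
Then $(\partial_t+H_j)\psi=-\psi_0$, $\psi=0$ on $\cK_j$, and $0\le\psi\le(t_1-t)_+$. By Lemma \ref{average},
\[
\tr(P_jC\mu C^\top P_j)\le\sum_l|P_jCP_l|^2m_l.
\]
So \eqref{transport} and \eqref{closed} give
\[
\int\psi_0\,dm_j\le K\sum_l\int_{\cK_l^c}(t_1-t)_+\,dm_l=K\int_0^{t_1}\mathfrak m(s)\,ds.
\]
Take the supremum over $\psi_0$ and sum over $j$. Gronwall's inequality yields $\mathfrak m=0$.

\textbf{Step 4. Failure of observability.}
Let $\chi\in C_c^\infty(G)$ equal $1$ near $\{\rho\le-\delta\}$. By Steps 1--3, $A(x,\nabla\chi)w_k\to0$ in $L^2_\F(0,T;L^2)$. Mollify $\chi w_k$ in $x$ at a sufficiently small scale. By Friedrichs' lemma, we obtain complex test processes $z_k$, vanishing near $\Gamma$, with $\|z_k(0)\|\to1$ and $[z_k]\to0$. Their real or imaginary parts violate \eqref{obs} with $\cN=\{0\}$. Lemma \ref{duality} completes the proof.
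\end{proof}

\appendix

\section{The proof of Lemma \ref{hidden}}\label{AA}

We use local coordinates $x=(x',x_n)$ in which $G=\{x_n>0\}$.

\begin{proof}[Proof of (i)]
By regularity and homogeneity, $\partial_{\xi_n}\lambda\ne0$ in $V$. For small $|s|$, and up to a smoothing operator, geometric optics gives
\[
Q^*e^{-is\Lambda}u_0(x)=\int e^{i\Phi(s,x,\xi)}a(s,x,\xi)\widehat u_0(\xi)\,d\xi.
\]
Here $a$ has order zero, $\Phi|_{s=0}=x\cdot\xi$, and $\Phi_s+\lambda(x,\nabla_x\Phi)=0$ on the support of $a$. At $s=0$ the determinant of $\partial^2\Phi/\partial(s,x')\partial\xi$ is $\pm\partial_{\xi_n}\lambda\ne0$. So the restriction to $x_n=0$ is a Fourier integral operator of order zero with a nondegenerate mixed Hessian, and it is bounded on $L^2$ \cite[Theorem 25.3.1]{Ho}. Dividing $[0,T]$ into short intervals and using unitarity, we get
\[
\int_0^T\|Q^*e^{-is\Lambda}u_0\|_\Gamma^2\,ds\le K\|u_0\|^2.
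\]
Assertion (i) is the dual estimate.
\end{proof}

For (ii) we use the Malgrange division theorem \cite[Theorem 7.5.6]{Ho}. It states that if a smooth function $\ell(\zeta,y)$ vanishes to finite order in $\zeta\in\R$ at $(\zeta_0,y_0)$, then near this point every smooth function can be written as $b\ell+\pi$. Here $b$ is smooth, and $\pi$ is a polynomial in $\zeta$ with coefficients smooth in $y$.

\begin{proof}[Proof of (ii)]
Operators of order $-1$ map $L^2$ into $H^1$. So we may localize $z$ and take $S=s(x,D)\chi_0(D')$, where $\chi_0$ vanishes near $0$ and equals $1$ for $|\xi'|\ge1$. On the support of $s$ we have $|\xi|\le K|\xi'|$. The tangential derivatives of $\underline z$ are in $L^2$, so $S\underline z$ is $H^1$-valued.

\textbf{Step 1. An equation on the half-line.}
Write $A_i^0=A_i(x',0)$. For $|\xi'|=1$ and $\tau\in\R$ we construct a matrix $R(x',\xi',\tau,r)$ such that
\begin{equation}\label{ode}
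-\partial_rR\,A_n^0+iR\Big(\tau+\sum_{l<n}\xi_lA_l^0\Big)=\frac1{2\pi}\int_\R s(x',0,\xi',\zeta)e^{-ir\zeta}d\zeta,\qquad r\ge0,
\end{equation}
and, for all indices,
\begin{equation}\label{odeest}
|\partial_{x',\xi'}^\beta\partial_\tau^j\partial_r^lR|\le K\langle\tau\rangle^{-1-j}\langle r\rangle^{-L}.
\end{equation}
Put $\ell=\tau+\lambda(x',0,\xi',\zeta)$, so that $P(\tau+A)=\ell P$. The support of $s$ is compact in $\zeta$. For large $|\tau|$ we can therefore take $R=(2\pi i)^{-1}\int\ell^{-1}s\,e^{-ir\zeta}d\zeta$.

For bounded $\tau$ it suffices, by a partition of unity, to work near one value of $(x',\xi',\tau)$. By regularity and analyticity, $\ell$ then has finitely many zeros $\zeta_j$ on the support of $s$, each of finite order. Division near each of them gives
\[
s=\Big(b\ell+\sum_j\chi_j(\zeta)\pi_j\Big)P.
\]
Here $b$ is smooth with compact support in $\zeta$, each $\pi_j$ is a polynomial in $\zeta$, and $\chi_j$ is a cutoff equal to $1$ near $\zeta_j$.

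Near $\zeta_j$, both $\ell$ and $P$ extend holomorphically in $\zeta$, and the identity $P(\tau+A)=\ell P$ persists. Push the real axis slightly into the lower half-plane inside the interval where $\chi_j=1$. We get a smooth curve $\gamma_j$ on which $\ell\ne0$ over the support of $\chi_j$, for all nearby parameters. Set
\[
R=\frac1{2\pi i}\int_\R bP\,e^{-ir\zeta}d\zeta+\frac1{2\pi i}\sum_j\int_{\gamma_j}\chi_j(\re\zeta)\,\ell^{-1}\pi_jP\,e^{-ir\zeta}d\zeta.
\]
The operator on the left of \eqref{ode} multiplies each integrand by $i\ell$. Cauchy's theorem then moves $\gamma_j$ back to $\R$, which gives \eqref{ode}. Since $|e^{-ir\zeta}|\le1$ on the contours, integration by parts gives \eqref{odeest}.

\textbf{Step 2. A stationary estimate.}
Define
\[
\widetilde R=\chi_0(\xi')R\Big(x',\frac{\xi'}{|\xi'|},\frac\tau{|\xi'|},|\xi'|x_n\Big),\qquad
\cR_\tau\phi=\int_0^\infty\widetilde R(x',D',\tau,x_n)\phi(\cdot,x_n)\,dx_n.
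\]
By \eqref{odeest} and scaling, the following hold in the classes $S^m_{1,0}$ of symbols in $(x',\xi')$. Uniformly in $\tau$, the symbol $\widetilde R|_{x_n=0}$ has order $0$. With values in $L^2(dx_n)$, and uniformly in $\tau$, the symbols $\widetilde R$, $x_n\partial_{x_n}\widetilde R$ and $x_n\xi_l\widetilde R$ have order $-1/2$, while $\partial_{x_n}\widetilde R$ and $\xi_l\widetilde R$ have order $1/2$. With values in $L^2(d\tau\,dx_n)$, the symbol $\widetilde R$ has order $0$. The $L^2$ continuity theorem for Hilbert-valued symbols gives
\begin{equation}\label{Rbound}
\sup_\tau\|\cR_\tau\phi\|_\Gamma^2+\int_\R\|\cR_\tau\phi\|_\Gamma^2\,d\tau\le K\|\phi\|^2.
\end{equation}

Let $\phi\in H^1(G)$ be supported in the chart. In $\cR_\tau(i\tau+\cL)\phi$, integrate by parts in $x_n$. The boundary term is $O(\|A_\nu\phi\|_\Gamma)$. Next replace $A_l$ by $A_l^0$, and replace the compositions with $A_l^0$ by products of symbols. Both errors have order $-1/2$, so they are $O(\|\phi\|)$. By \eqref{ode} and homogeneity, what remains is exactly $(S\underline\phi)|_{x_n=0}$. Thus, uniformly in $\tau$,
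\begin{equation}\label{stat}
\|S\underline\phi\|_\Gamma\le K\big(\|\cR_\tau(i\tau+\cL)\phi\|_\Gamma+\|\phi\|+\|A_\nu\phi\|_\Gamma\big).
\end{equation}

\textbf{Step 3. The stochastic estimate.}
The localized process satisfies $dz+\cL z\,dt=F_1\,dt+F_2\,dW(t)$. By Lemma \ref{energy}, the $L^2$ norms of $z$, $z(T)$, $F_1$ and $F_2$ are at most $K(\|z(0)\|+[z])$, in terms of the original process. Put $\widehat z(\tau)=\int_0^Te^{-i\tau t}z(t)\,dt$. Then
\[
(i\tau+\cL)\widehat z=\widehat F_1+z(0)-e^{-i\tau T}z(T)+\int_0^Te^{-i\tau t}F_2\,dW(t).
\]
Apply \eqref{stat} to $\widehat z(\tau)$, square, and integrate in $\tau$ and $\omega$. The terms $\widehat z$, $A_\nu\widehat z$ and $\cR_\tau\widehat F_1$ are controlled by Plancherel's theorem and the first bound in \eqref{Rbound}. The other three terms are controlled by the second bound in \eqref{Rbound}, the last one after It\^o's isometry. Plancherel's theorem on the left side gives (ii).
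\end{proof}

\section{The proof of Lemma \ref{weaknull}}\label{AB}

\begin{proof}
Put $e(\sigma)=e^{\sigma C}e/\|e^{\sigma C}e\|$. The Jordan decomposition of $C(x)$ is measurable in $x$. So, up to a null set, $\{e\ne0\}$ is a countable disjoint union of sets $F$ of positive measure on each of which
\[
e^{\sigma C(x)}e(x)=\sum_le^{\sigma\kappa_l(x)}\pi_l(\sigma,x),
\]
with the following properties. The $\kappa_l(x)$ are distinct eigenvalues, measurable in $x$, whose spectral projections are bounded on $F$. Each $\pi_l$ is a polynomial in $\sigma$ of fixed degree $d_l$ with bounded coefficients, and its leading coefficient is bounded away from zero.

It follows that $\|e^{\sigma C}e\|\ge K^{-1}\sigma^{d_l}\|e^{\sigma\kappa_l}\|_{L^2(F)}$ for large $\sigma$. For a bounded $\phi$ supported in $F$ we get, with bounded scalar functions $\phi_l$,
\[
|(e(\sigma),\phi)|\le K\sum_l\frac{\big|\int_Fe^{\sigma\kappa_l}\phi_l\,dx\big|}{\|e^{\sigma\kappa_l}\|_{L^2(F)}}+O(1/\sigma).
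\]

Let $F_l\subset F$ be the set where $\re\kappa_l$ equals its essential supremum. If $F_l$ is null, the normalized functions $e^{\sigma\kappa_l}$ concentrate on sets of arbitrarily small measure, and the $l$-th quotient tends to zero. Otherwise the quotient equals
\[
|F_l|^{-1/2}\Big|\int_{F_l}e^{i\sigma\operatorname{Im}\kappa_l}\phi_l\,dx\Big|+o(1).
\]
By (a), this integral is the Fourier transform of a finite measure without atoms. Wiener's theorem says that the mean of its squared modulus over $[0,L]$ tends to zero as $L\to\infty$. In all cases,
\[
\frac1L\int_0^L|(e(\sigma),\phi)|\,d\sigma\to0.
\]
Choose a sequence $\phi^1,\phi^2,\dots$ of such functions that is total in $L^2(\{e\ne0\})$. Then choose $\sigma_k$ with $\sum_{j\le k}|(e(\sigma_k),\phi^j)|<1/k$. The sequence $e(\sigma_k)$ tends weakly to zero.
\end{proof}

\end{document}
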